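# Robustness of Random Networks with Arbitrary Independent Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is $r$-robust if, of any two disjoint nonempty sets of nodes, one contains a node with at least $r$ neighbors outside that set. We study this property in random graphs on $n$ nodes whose links appear independently with arbitrary probabilities. If the matrix of probabilities, viewed as a weighted network, has robustness $R$, then with high probability the random graph has robustness between $R/2-2\sqrt{R\ln n}$ and $R+2\sqrt{R\ln n}+2\ln n$. The factor $1/2$ is optimal, even when the links of a given graph fail with an arbitrarily small fixed probability.

We then give a general condition under which robustness and connectivity coincide. Suppose that the matrix of probabilities dominates a matrix with robustness at least $R\ge200\sqrt{\ln n}$ and row sums at most $e^{R/200}$, and that no probability exceeds $1-e^{-R/200}$. Then with high probability the robustness either exceeds $R/20$ or equals both the connectivity and the minimum degree. The order $\sqrt{\ln n}$ is optimal. This contains the known threshold for Erdős–Rényi graphs and, under explicit density conditions, applies to block models, heavy-tailed models, and geometric networks with unreliable links in every fixed dimension.

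## I. Introduction

Agents in a large network often have to reach agreement while knowing only their own neighbors, some of whom may be faulty. High connectivity does not ensure that simple local filtering rules will succeed in this setting. The stronger property of *robustness* does [1], [2]. Since robustness is coNP-complete to verify [3], it is important to know which mechanisms of network formation produce it, and whether it survives when links fail.

Zhang, Fata and Sundaram [3] showed that $r$-robustness and $r$-connectivity have the same threshold in Erdős–Rényi graphs. They proved related equivalences for one-dimensional geometric graphs and preferential attachment networks, and observed that their geometric theorem fails in the plane. Later work established robustness for random intersection graphs [4], random interdependent networks [5] and random $K$-out graphs [6]. These results treat one model at a time.

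For connectivity there is a general theory. Karger [7] proved that if the expected minimum cut is much larger than $\ln n$, independent sampling preserves it up to a factor $1\pm o(1)$. Node connectivity is preserved by link sampling up to a constant factor [8]. Connectivity is also known to be governed by isolated nodes in broad classes of inhomogeneous [9] and soft geometric [10] random graphs. None of this extends directly to robustness, which requires many links to leave a set *from a single node*.

In this paper we develop such a theory for robustness. We first show that in every model with independent links, the robustness of the expected network determines that of the random network within a factor of two, up to lower-order terms, once it is much larger than $\ln n$. Unlike in Karger's theorem, the loss is real: failing one percent of the links at random can halve the robustness. We then show that when the expected network is moderately robust and satisfies two mild bounds, a node of low degree is the only obstruction to robustness.

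Both results come from one observation. When two sets fail to be reachable in the random network, some of their nodes have far fewer outside neighbors than expected. If the expected network is robust, the two sets can essentially be reconstructed from those nodes. Bounding a probability through a short reconstructing list is the principle behind sample compression [11] and graph containers [12]. The reconstruction arguments for robustness are, to our knowledge, new.

Section II gives the definitions. Section III proves the sampling theorem, and Section IV relates robustness to minimum degree. Section V treats specific models, and Section VI concludes.

## II. Robustness of Networks

Let $V$ be a set of $n\ge2$ nodes. A *weighted network* is a nonnegative matrix $w=(w_{vu})_{v,u\in V}$ with zero diagonal, not necessarily symmetric. We write $w(v,S)=\sum_{u\in S}w_{vu}$, and identify a graph with its adjacency matrix.

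**Definition 1 (Reach and Robustness).** The *reach* of a nonempty set $S$ is $\max_{v\in S}w(v,V\setminus S)$. The *robustness* $\operatorname{rob}(w)$ is the largest number $R$ such that, of any two disjoint nonempty sets, at least one has reach at least $R$.

A graph $G$ is $r$-robust in the sense of [1] exactly when $\operatorname{rob}(G)\ge r$. Let $\kappa(G)$ denote its connectivity and $\delta(G)$ its minimum degree. We use two known facts.

**Lemma 1 ([2]).** Every graph satisfies $\operatorname{rob}(G)\le\kappa(G)\le\delta(G)$.

**Theorem 1 ([2]).** Suppose each normal node has at most $F$ misbehaving neighbors (the $F$-local model). If the network is $(2F+1)$-robust, then the W-MSR algorithm, in which nodes discard extreme values before averaging, achieves resilient asymptotic consensus.

The first inequality in Lemma 1 can be far from equality. Two cliques joined by a perfect matching have connectivity $n/2$ and robustness $1$ [3].

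**Definition 2 (Independent Links).** For a symmetric weighted network $p$ with entries in $[0,1]$, the random graph $\mathcal G(p)$ contains each link $uv$ independently with probability $p_{uv}$.

An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. If $X$ is a sum of independent $[0,1]$-valued variables with mean $\mu\le M$, the Chernoff bounds [13] give, for $t>0$,

$$
\mathbb P(X\le\mu-t)\le e^{-t^2/(2\mu)},\quad
\mathbb P(X\ge M+t)\le e^{-t^2/(2M+t)},\quad
\mathbb P(X\ge t)\le(e\mu/t)^t. \tag{1}
$$

In particular, $\mathbb P(X\le\mu/2)\le e^{-\mu/8}$.

## III. Robustness under Independent Sampling

The following is our first main result. It places no restriction on the probabilities.

**Theorem 2.** Let $R=\operatorname{rob}(p)>0$ and $G\sim\mathcal G(p)$. For every $t>0$,

$$
\mathbb P\big(\operatorname{rob}(G)\le R/2-t\big)\le4ne^{-t^2/(2R)},\qquad
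\mathbb P\big(\operatorname{rob}(G)\ge R+t\big)\le ne^{-t^2/(2R+t)}.
$$

In particular, with probability at least $1-5/n$,

$$
R/2-2\sqrt{R\ln n}<\operatorname{rob}(G)<R+2\sqrt{R\ln n}+2\ln n .
$$

To prove it, we need a deterministic counting lemma, which takes the place of cut counting in [7]. In this section, the set of *exposed* nodes of $S$ is

$$
\partial S=\{v\in S:\ p(v,V\setminus S)\ge R/2\}.
$$

A *pair* consists of two disjoint nonempty sets. A pair $(A',B')$ *extends* $(A,B)$ if

$$
A\subseteq A',\quad B\subseteq B',\quad \partial A'\subseteq\partial A,\quad \partial B'\subseteq\partial B.
$$

A pair is *saturated* if its only extension is itself. Extension is transitive, so every pair extends to a saturated pair.

**Lemma 2.** Every pair has at least one exposed node. The number of unordered saturated pairs with exactly $m$ exposed nodes is at most $\binom nm2^m$.

*Proof.* The first claim holds because one of the two sets has reach at least $R$.

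Note that $\partial(S\cup S')\subseteq\partial S\cup\partial S'$. Hence, for any $W,Z\subseteq V$, there is a unique largest set $S\subseteq W$ with $\partial S\subseteq Z$. Denote it by $M(W,Z)$.

Let $(A,B)$ be saturated, and put

$$
\hat A=M(V\setminus\partial B,\partial A)\supseteq A,\qquad
\hat B=M(V\setminus\partial A,\partial B)\supseteq B.
$$

Consider $v\in A\cap\hat B$. It is not in $\partial A$, because it lies in $\hat B$. It is not in $\partial\hat B$, because $\partial\hat B\subseteq B$. Therefore

$$
p\big(v,V\setminus(A\cap\hat B)\big)\le p(v,V\setminus A)+p(v,V\setminus\hat B)<R.
$$

The same bound holds for $B\cap\hat A$. These two intersections are disjoint and $\operatorname{rob}(p)=R$, so one of them is empty.

Name the sets so that $A\cap\hat B=\emptyset$. Then $(A,\hat B)$ extends $(A,B)$, and so $B=\hat B$. The pair $(M(V\setminus B,\partial A),B)$ also extends $(A,B)$. Thus

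$$
B=M(V\setminus\partial A,\partial B),\qquad A=M(V\setminus B,\partial A).
$$

The pair is therefore determined by $(\partial A,\partial B)$, for which there are $\binom nm2^m$ choices. ∎

*Proof of Theorem 2.* Put $\rho=R/2-t$. We may assume $\rho\ge0$. Suppose that both sets of some pair $(A_0,B_0)$ have reach at most $\rho$ in $G$. Extend it to a saturated pair $(A,B)$, with $m\ge1$ exposed nodes. Since $\partial A\subseteq A_0\subseteq A$ and $\partial B\subseteq B_0\subseteq B$,

$$
X:=\sum_{v\in\partial A}G(v,V\setminus A)+\sum_{v\in\partial B}G(v,V\setminus B)\le m\rho.
$$

The family of saturated pairs depends only on $p$. For a fixed saturated pair, $X$ has mean $\mu\ge mR/2$ and counts each link at most twice. Applying (1) to $X/2$ gives

$$
\mathbb P(X\le m\rho)\le e^{-(\mu-m\rho)^2/(4\mu)}\le e^{-mt^2/(2R)},
$$

because $(\mu-m\rho)^2/\mu$ increases with $\mu$ for $\mu>m\rho$.

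Let $y=2ne^{-t^2/(2R)}$. By Lemma 2, the probability that $\operatorname{rob}(G)\le\rho$ is at most $\sum_{m\ge1}y^m/m!=e^y-1$. This is at most $2y$ when $y\le1$, and the claimed bound is trivial otherwise.

For the upper tail, fix a pair whose sets both have reach at most $R$ in $p$. Apply (1) to the number of outside neighbors of each of their nodes, and take a union bound. ∎

The lower bound loses a factor of two because the reach of an intersection can be the sum of two reaches. The next theorem, proved in Appendix A, shows that this loss occurs.

**Theorem 3.** For every fixed $\pi\in(0,1)$ there are graphs $H_r$, indexed by even $r$, with $r^{O(1)}$ nodes and $r\le\operatorname{rob}(H_r)\le r+2$, such that the following holds. If each link is kept independently with probability $\pi$, the remaining graph has robustness $(1/2+o(1))\pi r$ with probability tending to $1$ as $r\to\infty$.

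### A. Implications for Consensus and Network Design

Theorems 1 and 2 give a guarantee for consensus over unreliable links on any topology.

**Corollary 1.** Keep each link of an $r$-robust graph independently with probability $\pi$. If $2F+1\le\pi r/2-2\sqrt{\pi r\ln n}$, then with probability at least $1-4/n$, W-MSR achieves resilient asymptotic consensus on the remaining graph under the $F$-local model. The misbehaving nodes may be chosen after the links have failed.

A highly robust network can also be divided into many robust networks.

**Corollary 2.** If $k\ge6\ln n$ and $r\ge8k$, the links of every $r$-robust graph can be partitioned into $\lfloor r/(8k)\rfloor$ spanning subgraphs, each of which is $k$-robust.

*Proof.* Assign the links to the classes independently and uniformly. The expected network of each class has robustness $R\ge8k$. By Theorem 2 with $t=3R/8$, the probability that some class is not $k$-robust is at most $4n^2e^{-9k/16}<1$. ∎

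## IV. Robustness, Connectivity and Minimum Degree

At the connectivity threshold of a typical model, $R$ is a small multiple of $\ln n$, and the lower bound in Theorem 2 is vacuous. Our second main result covers this range and identifies the robustness exactly. Define

$$
d_v=p(v,V),\qquad \lambda_k=\sum_{v\in V}\mathbb P(\deg_G v\le k).
$$

**Theorem 4.** Let $G\sim\mathcal G(p)$ and $R\ge200\sqrt{\ln n}$. Suppose that

1. there is a weighted network $q\le p$, not necessarily symmetric, with $\operatorname{rob}(q)\ge R$ and all row sums at most $e^{R/200}$;
2. every entry of $p$ is at most $1-e^{-R/200}$.

Then w.h.p.

$$
\operatorname{rob}(G)>R/20\qquad\text{or}\qquad\operatorname{rob}(G)=\kappa(G)=\delta(G).
$$

Moreover, for every integer $r$ with $1\le r\le R/20$,

$$
\mathbb P(G\text{ is }r\text{-robust})=e^{-\lambda_{r-1}}+o(1).
$$

The error terms are uniform in $p$, $R$ and $r$.

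When the expected degrees are at most $e^{R/200}$ and $\operatorname{rob}(p)\ge R$, one can take $q=p$. Allowing $q\le p$ accommodates hubs of arbitrarily large degree.

Throughout the proof, $n$ is sufficiently large. Put $a=R/20$ and $w=q/2$. Then

$$
a^2\ge100\ln n,\qquad \operatorname{rob}(w)\ge10a,\qquad 10a\le w(v,V)\le\tfrac12e^{a/10},\qquad d_v\ge20a. \tag{2}
$$

The lower bounds on the row sums follow from the pair $\{v\}$, $V\setminus\{v\}$, whose second set has reach at most $1$.

Let each node $v$ choose a random set $N(v)$ by including each $u$ with probability $w_{vu}$, all choices being independent. Since $w_{vu}+w_{uv}\le p_{uv}$, we can couple these sets with $G$ so that every member of $N(v)$ is a neighbor of $v$ in $G$. We use the following terms.

- A set $S$ is *tight* if $|N(v)\setminus S|\le a$ for all $v\in S$.
- A set $S$ is *light* if $w(v,S)\le a$ for all $v\in V$.
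- The set of *low* nodes is $L=\{v:|N(v)|\le4a\}$.
- In this section, $\partial S=\{v\in S:w(v,V\setminus S)\ge3a\}$.

In Section III, naming an exposed node cost a factor $n$ in the union bound, which we can no longer afford. The next lemma shows that any set which is not light contains a group of nodes that can be named much more cheaply. The lemma after it controls the low nodes. Both are proved in Appendix B.

**Lemma 3.** There is a family of nonempty sets, called *blocks* and depending only on $w$, such that every set containing no block is light, and

$$
\sigma:=\sum_{\text{blocks }X}e^{-3a|X|/8}=o(1).
$$

**Lemma 4.** W.h.p. both of the following hold.

(i) The set $L$ is light, and $p(v,L)\le d_v/2$ for every $v$.

(ii) If $w(v,I)\le3a$ and $|N(v)\setminus I|\le2a$ for all $v\in I$, then $I\subseteq L$.

The central step is the following.

**Lemma 5.** W.h.p., of any two disjoint tight sets, one is contained in $L$.

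*Proof.* A union of tight sets is tight, so for each $T\subseteq V$ there is a largest tight set $K(T)$ disjoint from $T$. It shrinks as $T$ grows, and $K(\emptyset)=V$.

Call $(A,B)$ *admissible* if both sets are tight and $A\cap B\subseteq L$. It suffices to show that w.h.p. every inclusion-maximal admissible $(A,B)$ has a side contained in $L$.

*Step 1: selecting blocks.* For the side $A$, start with $T=\emptyset$ and run two phases.

- Phase 1: while $\partial A\setminus(L\cup T)$ contains a block, add that block to $T$.
- Phase 2: while $(A\cap\partial K(T))\setminus L$ contains a block, add that block to $T$.

Each new block is disjoint from the current $T$, so the procedure stops. Call the result $T_A\subseteq A\setminus L$, and construct $T_B\subseteq B\setminus L$ in the same way. Admissibility gives $B\subseteq K(T_A)$ and $A\subseteq K(T_B)$.

*Step 2: reconstructing the sets.* Assume the conclusions of Lemma 4, and let $(A,B)$ be maximal. We claim that, after exchanging the names of the sides if necessary,

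$$
B=K(T_A),\qquad A=K(B\setminus L). \tag{3}
$$

Put $I=A\cap K(T_A)$ and $J=I\cap(L\cup\partial A\cup\partial K(T_A))$. Since $I$ avoids $T_A$, the set $J$ is covered by

$$
L,\qquad \partial A\setminus(L\cup T_A),\qquad (A\cap\partial K(T_A))\setminus L.
$$

The first set is light by Lemma 4(i). The other two contain no block, so they are light as well. Thus $w(v,J)\le3a$ for all $v$. Every $v\in I\setminus J$ therefore satisfies

$$
w\big(v,V\setminus(I\setminus J)\big)\le w(v,V\setminus A)+w(v,V\setminus K(T_A))+w(v,J)<9a.
$$

The set $I\setminus J$ lies in $A\setminus L$, and the corresponding set for the other side lies in $B\setminus L$. They are disjoint and $\operatorname{rob}(w)\ge10a$, so one of them is empty. Name the sides so that $I=J$.

Then $w(v,I)\le3a$ for all $v$. As $I$ is an intersection of two tight sets, Lemma 4(ii) gives $I\subseteq L$. Hence $(A,K(T_A))$ is admissible, and maximality gives $B=K(T_A)$. The pair $(K(B\setminus L),B)$ is also admissible and contains $(A,B)$. This proves (3).

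If no block was selected, then $B=K(\emptyset)=V$, and so $A\subseteq L$ as required. It remains to show that w.h.p. no admissible pair satisfying (3) leads to the selection of a block.

*Step 3: the union bound.* A *record* is a nonempty sequence of disjoint blocks, each labeled with a side and a phase. It is *realized* if Step 1 can produce it from an admissible pair in such a way that (3) holds.

Fix a record, let $U$ be the union of its blocks, and condition on $N(v)$ for all $v\notin U$. Let $K^*(T)$ be the largest set $S$ disjoint from $T$ such that $|N(v)\setminus S|\le a$ for all $v\in S\setminus U$. This set is determined by the conditioning. We have

$$
U\setminus T\subseteq K(T)\quad\Longrightarrow\quad K^*(T)=K(T). \tag{4}
$$

Indeed, $K(T)\subseteq K^*(T)$ always holds. Under the hypothesis, every node of $U\cap K^*(T)$ lies in the tight set $K(T)$, so $K^*(T)$ is itself tight.

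Suppose that the record is realized. Then the hypothesis of (4) holds in the following cases.

- It holds when $T$ is the current set at any time in Phase 2 on either side, including the end. Later blocks on that side lie in $K(T')\subseteq K(T)$ for some $T'\supseteq T$, and the entire opposite side lies in $K(T)$.
- It holds when $T=B\setminus L$, since then $U\setminus T=T_A\subseteq A=K(T)$.

Also $U\cap L=\emptyset$, so $L$ equals $L^*=\{v\notin U:|N(v)|\le4a\}$. By (3) and (4),

$$
B=B^*:=K^*(T_A),\qquad A=A^*:=K^*(B^*\setminus L^*).
$$

For $u$ in a Phase 1 block, let $S_u$ be $A^*$ or $B^*$, according to its side. For $u$ in a Phase 2 block, let $S_u=K^*(T)$, where $T$ is the union of the earlier blocks on its side. All the sets $S_u$ are determined by the record and the conditioning. Realization requires

$$
w(u,V\setminus S_u)\ge3a\quad\text{and}\quad|N(u)\setminus S_u|\le a\qquad\text{for every }u\in U.
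$$

The sets $N(u)$, $u\in U$, are independent of one another and of the conditioning. By (1), the record is realized with probability at most $e^{-3a|U|/8}$. Each block has four possible labels, so the sum over all records is at most $\sum_{k\ge1}(4\sigma)^k=o(1)$. ∎

Lemma 5 confines every obstruction to the low nodes. The last two lemmas, proved in Appendix C, compare such obstructions with single nodes of small degree.

**Lemma 6.** Uniformly over integers $0\le k\le a$, we have $\mathbb P(\delta(G)>k)=e^{-\lambda_k}+o(1)$.

**Lemma 7.** Let $0\le k\le a$ be an integer with $\lambda_k\le a$. W.h.p. there is no set $S$ with $|S|\ge2$ that induces a connected subgraph of $G$, has reach at most $k$ in $G$, and satisfies $p(v,S)\le d_v/2$ for all $v\in S$.

*Proof of Theorem 4.* Put $\lambda_{-1}=0$, and let $k$ be the largest integer in $[-1,a]$ with $\lambda_k\le a$. If $k<\lfloor a\rfloor$, then $\lambda_{k+1}>a$, and Lemma 6 gives $\delta(G)\le k+1$ w.h.p. Assume this, together with the conclusions of Lemmas 4 and 5 and, if $k\ge0$, that of Lemma 7.

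Suppose that $\operatorname{rob}(G)\le a$ and $\operatorname{rob}(G)<\delta(G)$. Whether or not $k=\lfloor a\rfloor$, it follows that $0\le\operatorname{rob}(G)\le k$. Take two disjoint nonempty sets of reach at most $\operatorname{rob}(G)$ in $G$. Both are tight, so one of them, say $A$, lies in $L$.

Let $S$ be a connected component of the subgraph induced by $A$. Its reach is at most $\operatorname{rob}(G)<\delta(G)$, so $|S|\ge2$. Also $p(v,S)\le p(v,L)\le d_v/2$ for all $v$. This contradicts Lemma 7.

Thus w.h.p. $\operatorname{rob}(G)>a$ or $\operatorname{rob}(G)\ge\delta(G)$, and Lemma 1 gives the first claim. On this event, for $r\le a$, the graph is $r$-robust exactly when $\delta(G)\ge r$. Lemma 6 gives the second claim. ∎

**Remark 1.** The order $\sqrt{\ln n}$ cannot be lowered. Divide the nodes into a sequence of cliques with sizes between $\ln^2n$ and $2\ln^2n$. Mark $k=\lfloor\sqrt{\ln n}\rfloor$ nodes in each clique, and join the marked nodes of consecutive cliques completely. A nonempty set of reach less than $k/2$ contains most of any clique it meets, and hence meets the adjacent cliques. It therefore contains most of every clique, so the graph has robustness at least $k/2$.

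Keep each link with probability $1/2$. Conditions 1 and 2 hold with $q=p$ and $R=k/4$. However, consecutive cliques lose all links between them independently with probability $2^{-k^2}\ge n^{-0.7}$. So w.h.p. $G$ is disconnected, although $\delta(G)\to\infty$.

**Remark 2.** Condition 2 cannot be dropped. Give the links of a perfect matching probability $1$, and all other links probability $\ln n/(4n)$. Condition 1 holds with $R=(\ln n)/8$, and $\delta(G)\ge1$. Contracting the matching gives an Erdős–Rényi graph at about half its connectivity threshold, so $G$ is disconnected w.h.p.

## V. Robustness of Common Network Models

Condition 1 of Theorem 4 can often be checked by inspection.

**Lemma 8.** Partition $V$ into at least two nonempty cells $V_i$, and take a connected graph on the cells with maximum degree $D$. Suppose that $p_{vu}\ge2R/|V_j|$ whenever $u\in V_j$ and $v$ lies in a cell adjacent to $V_j$. Then there is $q\le p$ with $\operatorname{rob}(q)\ge R$ and row sums at most $2RD$.

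*Proof.* Put $q_{vu}=2R/|V_j|$ for these pairs, and $q_{vu}=0$ otherwise. A set of reach less than $R$ that meets a cell contains more than half of each adjacent cell. It therefore contains more than half of every cell, and two such sets intersect. ∎

**Corollary 3.** Fix $r\ge1$, and suppose that all link probabilities are at most a constant less than $1$. In each of the following cases, w.h.p. the properties of being $r$-robust, being $r$-connected and having minimum degree at least $r$ either all hold or all fail.

(a) All link probabilities are at least $\omega(\sqrt{\ln n})/n$.

(b) The nodes form a fixed number, at least two, of communities of size $\Theta(n)$. The pairs of communities between which all link probabilities are $\omega(\sqrt{\ln n})/n$ form a connected graph.

(c) The nodes are independent uniform points in $[0,1]^d$, with $d$ fixed. Given the positions, links are independent, and nodes within distance $s\le1$ are linked with probability at least $\alpha$. Here $ns^d\ge16(3\sqrt d)^d\ln n$ and $\alpha ns^d=\omega(\sqrt{\ln n})$.

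*Proof.* Apply Lemma 8 and Theorem 4 with $R=200\sqrt{\ln n}$. In (a), use two cells of nearly equal size. In (b), use the communities.

In (c), use a grid with $m=\lceil2\sqrt d/s\rceil\le3\sqrt d/s$ cells per side, with cells adjacent when they share a face. Points in adjacent cells are within distance $s$. Each cell has $n/m^d\ge16\ln n$ points in expectation, so by (1), w.h.p. every cell has at least $n/(2m^d)$ points. Condition on such positions. Then $\alpha\ge2R/|V_j|$ for every cell when $n$ is large. ∎

Case (a) includes the Erdős–Rényi graph with link probability $(\ln n+(r-1)\ln\ln n+x)/n$. For fixed $x$, Theorem 4 shows that it is $r$-robust with limiting probability $\exp(-e^{-x}/(r-1)!)$, which recovers the threshold of [3].

Case (a) also includes heavy-tailed models of the form $p_{uv}=\min\{1/2,\,x_ux_v/\sum_zx_z\}$, provided that the smallest weight is $\omega(\sqrt{\ln n})$ and is at least a constant fraction of the mean weight. Case (c) includes the connectivity threshold of geometric networks whose in-range links are available with a sufficiently small probability. In all these cases, for fixed $F$, Theorem 1 shows that w.h.p. $(2F+1)$-connectivity is enough for resilient consensus using only local information.

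## VI. Summary

We studied robustness in random networks with arbitrary independent links. When the expected network has robustness $R\gg\ln n$, the random network has robustness between $(1/2-o(1))R$ and $(1+o(1))R$, and the constant $1/2$ is optimal. Under the hypotheses of Theorem 4, robustness equals connectivity and minimum degree whenever it is at most $R/20$.

We do not know whether the bound on row sums in Theorem 4 is necessary. Our results also do not cover random node failures, or geometric graphs with perfectly reliable links at their connectivity threshold. In those settings the randomness lies in the nodes, and the shortfalls of different exposed nodes are no longer nearly independent.

## Appendix

### A. Proof of Theorem 3

Choose a constant integer $h\ge2$ with $2h\pi^h\le1/4$, and put $D=2hr$. A *gadget* consists of two complete $D$-ary trees of depth $h$ that share their leaves $\{1,\dots,D\}^h$ and no other nodes. The first tree groups the leaves by prefixes, and the second by suffixes.

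Take $2r$ disjoint gadgets. Give every leaf $r/2$ new private neighbors of type 1 and $r/2$ of type 2. For $i=1,2$, form a clique $C_i$ on the private neighbors of type $i$ and the roots of all the $i$th trees. The resulting graph $H_r$ has $O(r^{h+2})$ nodes. Its leaves have degree $r+2$, so $\operatorname{rob}(H_r)\le r+2$.

Let $S$ be a nonempty set of reach at most $r-1$. A non-leaf tree node in $S$ has more than $D-r$ children in $S$, and a leaf in $S$ has a private neighbor in $S$. Hence $S$ meets one of the cliques, and it misses at most $r-1$ nodes of that clique.

Two disjoint such sets cannot meet the same clique, so we may name them $S_1,S_2$ with $|C_i\setminus S_i|\le r-1$. Some gadget then has its first root in $S_1$ and its second root in $S_2$. Each $S_i$ contains more than a fraction $(1-r/D)^h\ge1/2$ of the leaves of that gadget, which is impossible. Thus $\operatorname{rob}(H_r)\ge r$.

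Now sample the links. Let $S_2$ consist of $C_2$ and all nodes of the second trees whose path to the root survives. Let $S_1$ consist of $C_1$ and all nodes of the first trees whose path to the root survives, except the leaves in $S_2$. These sets are disjoint. Only the following nodes can have surviving links that leave their own set.

- A private neighbor has at most one such link.
- A leaf has at most $2+\operatorname{Bin}(r/2,\pi)$ such links.
- A parent of leaves in a first tree can have surviving links to children in $S_2$. Its children have distinct last coordinates, so their root paths in the second tree share no link. The number of such children is $\operatorname{Bin}(D,\pi^{h+1})$, with mean at most $\pi r/4$.

By (1) and a union bound, both sets have reach at most $(1/2+o(1))\pi r$ with probability tending to $1$. Theorem 2 gives the matching lower bound. ∎

### B. Proofs of Lemmas 3 and 4

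*Proof of Lemma 3.* For $v\in V$ and integers $i\ge0$, put

$$
\Gamma_{v,i}=\{u:2^{-i-1}<w_{vu}\le2^{-i}\},\qquad m_i=\left\lceil\frac{2^ia}{2(i+1)^2}\right\rceil\ge\frac a5.
$$

The blocks are the subsets of $\Gamma_{v,i}$ of size $m_i$. If $S$ contains no block, then

$$
w(v,S)\le\sum_i2^{-i}(m_i-1)\le\sum_i\frac a{2(i+1)^2}<a
$$

for every $v$, so $S$ is light.

Blocks exist only when $m_i\le n$, which for large $n$ forces $i+1\le2\ln n\le a^2/50$. By (2), $|\Gamma_{v,i}|\le2^ie^{a/10}$. The number of blocks for given $v$ and $i$ is therefore at most

$$
\left(\frac{e|\Gamma_{v,i}|}{m_i}\right)^{m_i}\le\big(a^3e^{a/10}\big)^{m_i}\le e^{am_i/8}.
$$

Hence $\sigma\le2n\ln n\cdot e^{-a^2/20}\le2n^{-4}\ln n$. ∎

We next record a standard bound on weighted trees. Let $b$ be a weighted network, let $x>0$, and suppose that $0\le y_v\le xe^{-x\,b(v,V)}$ for all $v$. Then, for every $v$,

$$
\sum_{\mathcal T}\ \prod_{(u,u')\in\mathcal T}b_{uu'}\prod_{u\in V(\mathcal T)}y_u\le x, \tag{5}
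$$

where $\mathcal T$ ranges over the trees on subsets of $V$ that are rooted at $v$, with links directed away from the root. To see this, let $f_j(v)$ be the sum over trees of depth at most $j$. Then $f_0(v)=y_v\le x$, and by induction

$$
f_{j+1}(v)\le y_v\prod_u\big(1+b_{vu}f_j(u)\big)\le y_ve^{x\,b(v,V)}\le x.
$$

*Proof of Lemma 4.* By (1) and (2), nodes belong to $L$ independently, each with probability at most $e^{-a}$. The third bound in (1) gives

$$
\mathbb P\big(w(v,L)\ge a\big)\le e^{-0.9a^2},\qquad
\mathbb P\big(p(v,L)\ge d_v/2\big)\le(2e^{1-a})^{d_v/2}\le e^{-a^2}.
$$

A union bound over $v$ proves (i).

For (ii), suppose that $I$ satisfies the hypotheses and contains a node $v\notin L$. Let $I'$ be the set of nodes reachable from $v$ by steps from a node $u$ to a member of $N(u)\cap I$. Then $|I'|>2a$, and these steps contain a spanning tree of $I'$ rooted at $v$. Every $u\in I'$ satisfies $|N(u)\setminus I'|\le2a$ and $w(u,V\setminus I')\ge7a$.

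Fix a rooted tree $\mathcal T$ on a set $I'$ with $|I'|>2a$ and $w(u,V\setminus I')\ge7a$ for all $u\in I'$. The choices that form the tree are independent of those that leave $I'$. By (1), the probability of the above configuration is at most

$$
e^{-7a|I'|/8}\prod_{(u,u')\in\mathcal T}w_{uu'}\le e^{-3a^2/4}\,e^{-a|I'|/2}\prod_{(u,u')\in\mathcal T}w_{uu'}.
$$

By (2), we can apply (5) with $b=w$, $y_u=e^{-a/2}$ and $x=2e^{-a/2}$. The sum over all roots and trees is at most $nxe^{-3a^2/4}=o(1)$. ∎

### C. Proofs of Lemmas 6 and 7

Fix an integer $0\le k\le a$, and write $\pi_v=\mathbb P(\deg_Gv\le k)$ and $\lambda=\lambda_k$. By (1), $\pi_v\le e^{-d_v/8}\le e^{-2a}$. A node with $d_v>a^2$ has $d_v\pi_v\le e^{-a^2/10}\le n^{-10}$. Hence

$$
\sum_vd_v\pi_v\le a^2\lambda+1. \tag{6}
$$

*Proof of Lemma 6.* Let $Y_v$ be the indicator that $\deg_Gv\le k$. These indicators are decreasing functions of independent links. The Stein–Chen bound for such indicators [14, Chapter 2] states that the total variation distance between $\sum_vY_v$ and a Poisson variable of mean $\lambda$ is at most

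$$
\min\{1,\lambda^{-1}\}\Big(\sum_v\pi_v^2+\sum_{u\ne v}\operatorname{Cov}(Y_u,Y_v)\Big).
$$

For $u\ne v$, let $D_u,D_v$ be the degrees of $u,v$ without the link $uv$. Conditioning on that link gives

$$
\operatorname{Cov}(Y_u,Y_v)=p_{uv}(1-p_{uv})\,\mathbb P(D_u=k)\,\mathbb P(D_v=k)\le p_{uv}\pi_ue^{-2a}.
$$

Here we used $(1-p_{uv})\mathbb P(D_u=k)\le\pi_u$ and $\mathbb P(D_v=k)\le e^{-(d_v-1)/8}\le e^{-2a}$. By (6), the total variation distance is at most $(a^2+2)e^{-2a}=o(1)$. ∎

*Proof of Lemma 7.* A set $S$ as in the lemma has a spanning tree $\mathcal T$ in $G$. Fix $S$, $\mathcal T$ and a leaf $v$ of $\mathcal T$. The presence of the tree and the events $G(u,V\setminus S)\le k$, for $u\in S$, involve disjoint sets of links, so they are independent.

For $u\ne v$, the event has probability at most $e^{-d_u/16}$ by (1). For $v$, we have

$$
\mathbb P\big(G(v,V\setminus S)\le k\big)\prod_{u\in S\setminus\{v\}}(1-p_{vu})\le\pi_v.
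$$

By condition 2 of Theorem 4, its event therefore has probability at most $\pi_ve^{a(|S|-1)/10}$. The probability of the whole configuration is at most

$$
\pi_v\prod_{uu'\in\mathcal T}p_{uu'}\prod_{u\in S\setminus\{v\}}y_u,\qquad y_u=e^{a/10-d_u/16}.
$$

Since $d_u\ge20a$, inequality (5) applies with $b=p$ and $x=e^{-a/2}$. Root $\mathcal T-v$ at the neighbor $u$ of $v$, and sum over all choices. By (6), the total probability is at most

$$
\sum_v\pi_v\sum_up_{vu}\,x\le(a^3+1)e^{-a/2}=o(1).\qquad∎
$$
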